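# A short proof of the finite element error estimate for sparse parabolic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casas, Mateos and Rösch proved an $L^2$ error estimate of order $\sqrt\tau+h$ for piecewise constant approximations of a directionally sparse optimal control of a monotone semilinear parabolic equation. They assume a convex domain of dimension $n\le2$, quasi-uniform meshes, a positive Tikhonov parameter, no control constraints, and a second order sufficient condition. We give a short proof based on one expansion of the discrete objective functional. It needs no discrete optimality system, no regularity theory for the optimal control, and no uniform pointwise bound for the discrete states. In the same setting it yields the order $\tau+h$, and it also covers $n=3$.

*2020 Mathematics Subject Classification.* 49K20, 49M25, 35K58, 65M15.

*Key words and phrases.* Optimal control, semilinear parabolic equations, directional sparsity, error estimates.

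## 1. Introduction.

Let $\Omega\subset\mathbb R^n$, $1\le n\le3$, be a bounded domain with boundary $\Gamma$, let $0<T<\infty$, and put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Given $\nu,\mu>0$, we consider

$$\text{(P)}\qquad \min_{u\in L^\infty(Q)}J(u)=F(u)+\mu j(u),$$

with

$$F(u)=\frac12\int_Q(y_u-y_d)^2\,dx\,dt+\frac\nu2\int_Qu^2\,dx\,dt,\qquad j(u)=\int_\Omega\|u(x)\|_{L^2(0,T)}\,dx.$$

The state $y_u$ solves

$$\partial_ty+Ay+a(x,t,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0,\tag{1}$$

where $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$.

Casas, Mateos and Rösch [5] discretize (P) with piecewise constant controls, linear finite elements for the state, and the implicit Euler method. Their main result [5, Theorem 5.7] concerns a solution $\bar u$ satisfying a second order sufficient condition, and discrete local solutions $\bar u_\sigma$ obtained by minimizing over a ball around $\bar u$. For $n\le2$ and $y_d$ bounded near $\Sigma$, it states that

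$$\|\bar u_\sigma-\bar u\|_{L^2(Q)}^2\le C(\tau+h^2),\tag{2}$$

where $\tau$ is the time step and $h$ the mesh size. Our purpose is to prove this more simply, including the existence and convergence of $\bar u_\sigma$. The argument gives the smaller bound $C(\tau+h)^2$, for $n\le3$ and without the additional condition on $y_d$; see Theorem 4.4 and Corollary 4.5. This is the rate observed numerically in [5] and left open in Remark 5 there.

Sparsity terms were introduced in elliptic control problems in [15], and directional sparsity in [9]. The second order condition comes from [4]; it is studied by means of second subderivatives in [2]. The sequel [6] obtains improved rates, mainly for a linear state equation, and also discusses the semilinear case. The contribution claimed here is the proof, rather than priority for the rate. The finite element estimates for (1) in [12, 13] rest on uniform pointwise bounds for the discrete states.

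The proof in [5] first establishes the regularity of $\bar u$. It then derives quadratic growth of $J$ from Egorov's theorem and a third order expansion of $j$. Next it bounds the discrete controls through the discrete optimality system and proves their convergence. Finally it compares the continuous and discrete objectives using [13]. Three observations replace this chain.

- The curvature of $j$ comes from factoring a difference of two squares (Lemma 3.1).
- The first order condition, tested with the projection error of $\bar u$, bounds that error (Lemma 4.2).
- The monotone term in the energy inequality controls the Taylor remainder of $a$ where the discrete state is large. The discrete objective can therefore be expanded directly (Lemma 4.3).

One compactness argument then finishes the proof.

Some ingredients are borrowed. The contradiction argument with normalized differences is the usual one in second order analysis, as in [4, 5]. The minimization over a ball and the fact that averaging does not increase $j$ are used in [5]. Expanding the cost by pairing an adjoint state with the Taylor remainder of the nonlinearity appears, for elliptic problems, in [1]. Lemma 4.1 is linear theory in the spirit of [11, 13]; we prove it in order to cover our operator and domain. No result of [5] is assumed.

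Section 2 collects the standard facts that we quote. Section 3 treats the optimality conditions, and Section 4 the discretization and the error estimate. The hypotheses are those of [5], where convexity of $\Omega$ is imposed for the numerical analysis.

*Assumption 1.* The domain $\Omega$ is convex, $a_{ij}\in C^{0,1}(\bar\Omega)$, and there is $\Lambda>0$ with $\sum_{i,j}a_{ij}(x)\xi_i\xi_j\ge\Lambda|\xi|^2$ for all $x\in\Omega$ and $\xi\in\mathbb R^n$.

We call $(p,q)\in[2,\infty]^2$ *admissible* if $\frac1p+\frac n{2q}<1$. Since $n\le3$, the pair $(\infty,2)$ is admissible.

*Assumption 2.* We have $y_0\in H_0^1(\Omega)\cap L^\infty(\Omega)$, and $y_d,\,a(\cdot,\cdot,0)\in L^{\hat p}(0,T;L^{\hat q}(\Omega))$ for an admissible pair $(\hat p,\hat q)$. The Carathéodory function $a$ is $C^2$ in $y$, with $\partial_ya\ge0$. On bounded sets of $y$, uniformly in $(x,t)$, the functions $\partial_ya$ and $\partial_y^2a$ are bounded and $\partial_y^2a$ is uniformly continuous in $y$.

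## 2. The state equation and the objective functional.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$. The subscripts $\Omega$ and $T$ indicate those of $L^2(\Omega)$ and $L^2(0,T)$. The norm of $L^p(0,T;L^q(\Omega))$ is $\|\cdot\|_{p,q}$, and $\|\cdot\|_\infty$ is the supremum norm. We abbreviate $a(x,t,y)$ and its $y$-derivatives by $a(y)$, $a'(y)$, $a''(y)$, and set

$$b(y,w)=\int_\Omega\sum_{i,j}a_{ij}\,\partial_{x_i}y\,\partial_{x_j}w\,dx.$$

All equations carry homogeneous Dirichlet conditions.

We use three classical linear results. First, $A=A_s+\beta\cdot\nabla$, where $A_s$ has the symmetrized coefficients and $\beta$ is bounded. By [8, Theorem 3.2.1.2], both operators have domain $H^2(\Omega)\cap H_0^1(\Omega)$ in $L^2(\Omega)$, and on this space

$$\|w\|_{H^2(\Omega)}\le C\|A_sw\|_\Omega.\tag{3}$$

Second, the semigroup generated by $-A$ satisfies [14, Chapters 4 and 6]

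$$\|e^{-tA}w\|_\infty\le Ct^{-n/(2q)}\|w\|_{L^q(\Omega)},\qquad t>0,\quad 2\le q\le\infty.\tag{4}$$

Third, for $0\le c\in L^\infty(Q)$ and admissible $(p,q)$, the solution of $\partial_ty+Ay+cy=f$, $y(0)=\xi$, satisfies

$$\|y\|_{H^{2,1}(Q)}\le C(\|f\|+\|\xi\|_{H_0^1(\Omega)}),\qquad \|y\|_\infty\le C(\|f\|_{p,q}+\|\xi\|_\infty);\tag{5}$$

see [10, Chapter III] and (3). The space $H^{2,1}(Q)=L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega))$ embeds continuously in $C([0,T];L^2(\Omega))$ and compactly in $L^2(Q)$. These facts also hold for $A^*$.

For $u\in L^\infty(Q)$, equation (1) has a unique bounded weak solution, and $F$ is of class $C^2$ on $L^\infty(Q)$; see [4]. Fix $\bar u\in L^\infty(Q)$ with state $\bar y$. For $v,g\in L^2(Q)$, define $z_v$ and $\psi_g$ by

$$\begin{aligned}\partial_tz_v+Az_v+a'(\bar y)z_v&=v,& z_v(0)&=0,\\ -\partial_t\psi_g+A^*\psi_g+a'(\bar y)\psi_g&=g,&\psi_g(T)&=0.\end{aligned}$$

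Then $(g,z_v)=(v,\psi_g)$, and $v\mapsto z_v$ is compact in $L^2(Q)$. The adjoint state $\bar\varphi=\psi_{\bar y-y_d}$ belongs to $H^{2,1}(Q)\cap L^\infty(Q)$, and

$$F'(\bar u)v=(\bar\varphi+\nu\bar u,v),\qquad F''(\bar u)v^2=\int_Q\big(1-\bar\varphi a''(\bar y)\big)z_v^2\,dx\,dt+\nu\|v\|^2.$$

These formulas extend both forms to $L^2(Q)$.

## 3. First and second order conditions.

From now on $\bar u$ is a local solution of (P). On the set $\Omega_{\bar u}=\{x:\|\bar u(x)\|_T>0\}$, put

$$e=\frac{\bar u}{\|\bar u\|_T},\qquad v^\perp=v-(v,e)_T\,e.$$

By dominated convergence, the directional derivative of $J$ is

$$J'(\bar u;v)=(\bar\varphi+\nu\bar u,v)+\mu\int_{\Omega_{\bar u}}(e,v)_T\,dx+\mu\int_{\Omega\setminus\Omega_{\bar u}}\|v\|_T\,dx.$$

This expression is convex and continuous in $v\in L^2(Q)$. It is nonnegative for bounded $v$ by optimality, and hence for all $v\in L^2(Q)$.

The second order sufficient condition of [4, 5] is

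$$J''(\bar u;v^2):=F''(\bar u)v^2+\mu j''(\bar u;v^2)>0\qquad\forall v\in C_{\bar u}\setminus\{0\},\tag{6}$$

where

$$C_{\bar u}=\{v\in L^2(Q):J'(\bar u;v)=0\},\qquad j''(\bar u;v^2)=\int_{\Omega_{\bar u}}\frac{\|v^\perp\|_T^2}{\|\bar u\|_T}\,dx\in[0,\infty].$$

The nonsmooth term will enter only through the functional

$$G(u)=(\bar\varphi+\nu\bar u,u-\bar u)+\mu\big(j(u)-j(\bar u)\big).$$

The formula for $J'$ writes it as a sum of two nonnegative terms:

$$G(u)=J'(\bar u;u-\bar u)+\mu\int_{\Omega_{\bar u}}\big(\|u\|_T-(u,e)_T\big)\,dx\ge0.\tag{7}$$

**Lemma 3.1.** *Let $u_k=\bar u+\rho_kv_k$, where $0<\rho_k\to0$ and $v_k\rightharpoonup v$ in $L^2(Q)$. If $G(u_k)\le C\rho_k^2$, then*

$$v\in C_{\bar u}\qquad\text{and}\qquad\liminf_{k\to\infty}\frac{G(u_k)}{\rho_k^2}\ge\frac\mu2\,j''(\bar u;v^2).$$

*Proof.* By (7), $J'(\bar u;v_k)\le C\rho_k$. Weak lower semicontinuity gives $J'(\bar u;v)\le0$, so $v\in C_{\bar u}$.

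Since $\bar u^\perp=0$, on $\Omega_{\bar u}$ we have

$$\rho_k^2\|v_k^\perp\|_T^2=\|u_k\|_T^2-(u_k,e)_T^2\le2\|u_k\|_T\big(\|u_k\|_T-(u_k,e)_T\big).$$

Hence, for every $\gamma>0$,

$$\frac{G(u_k)}{\rho_k^2}\ge\frac\mu2\int_{\Omega_{\bar u}}\frac{\|v_k^\perp\|_T^2}{\|u_k\|_T+\gamma}\,dx.$$

The weights $(\|u_k\|_T+\gamma)^{-1/2}$ are uniformly bounded and converge in measure to $(\|\bar u\|_T+\gamma)^{-1/2}$. Their products with $v_k^\perp$ therefore converge weakly in $L^2(\Omega_{\bar u}\times(0,T))$ to $(\|\bar u\|_T+\gamma)^{-1/2}v^\perp$. Use weak lower semicontinuity of the norm, and then let $\gamma\downarrow0$ by monotone convergence. □

## 4. Numerical approximation.

Let $\{\mathcal K_h\}$ be a quasi-uniform family of triangulations of polyhedral domains $\Omega_h\subset\Omega$. As in [5], the boundary nodes lie on $\Gamma$ and $|\Omega\setminus\Omega_h|\le Ch^2$. Let $0=t_0<\dots<t_N=T$ be any partition, with intervals $I_m=(t_{m-1},t_m)$ of length $\tau_m$. We put

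$$\tau=\max_m\tau_m,\qquad\sigma=(h,\tau),\qquad\eta=\tau+h,\qquad Q_h=\Omega_h\times(0,T).$$

Constants denoted by $C$, or implied by $O(\cdot)$, do not depend on $\sigma$ or on the discrete control.

Let $Y_h$ be the space of continuous piecewise linear functions that vanish outside $\Omega_h$. The $L^2(\Omega)$ projection $P_h$ onto $Y_h$ satisfies, for $w\in H^2(\Omega)\cap H_0^1(\Omega)$,

$$\|P_hw\|_\infty\le C\|w\|_\infty,\qquad\|w-P_hw\|_{H^1(\Omega_h)}\le Ch\|w\|_{H^2(\Omega)}.\tag{8}$$

The first bound is the stability theorem of [7]. The second follows from the nodal interpolation and inverse estimates [3, Chapter 4].

Let $\mathcal Y_\sigma$ consist of the functions $w$ taking a constant value $w_m\in Y_h$ on each $I_m$, and set

$$B(y,w)=(y_1,w_1)_\Omega+\sum_{m=2}^N(y_m-y_{m-1},w_m)_\Omega+\int_0^Tb(y,w)\,dt.$$

The inequality $2(r-s)r\ge r^2-s^2$ gives, for $z\in\mathcal Y_\sigma$,

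$$B(z,w)\ge\tfrac12\|z_m\|_\Omega^2+\Lambda\|\nabla w\|^2\qquad\text{if }w=z\chi_{(0,t_m)}.\tag{9}$$

The discrete state $y_\sigma(u)\in\mathcal Y_\sigma$ is defined by

$$B(y_\sigma(u),w)+(a(y_\sigma(u)),w)=(u,w)+(y_0,w_1)_\Omega\qquad\forall w\in\mathcal Y_\sigma,\tag{10}$$

which is the scheme [5, (40)] summed over the time steps. This finite-dimensional equation is continuous and strongly monotone. Thus it has a unique solution, depending continuously on $u$.

The discrete controls are constant on each cell $K\times I_m$, $K\in\mathcal K_h$. Following [5], we extend them by $\bar u$ outside $Q_h$, and call the resulting affine space $\mathcal U_\sigma$. The discrete problem is

$$(\mathrm P_\sigma)\qquad\min_{u\in\mathcal U_\sigma}J_\sigma(u)=\tfrac12\|y_\sigma(u)-y_d\|^2+\tfrac\nu2\|u\|^2+\mu j(u).$$

In [5] the integrals are restricted to $Q_h$. This changes $J_\sigma$ only by a constant independent of $u$, which tends to zero with $h$.

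### 4.1. Comparison functions.

**Lemma 4.1.** *Let $(p,q)$ be admissible, and let $\partial_ty+Ay=f$, $y(0)=\xi$, where*

$$\kappa:=\|f\|_{p,q}+\|\xi\|_{H_0^1(\Omega)}+\|\xi\|_\infty<\infty.$$

*There is $\hat y\in\mathcal Y_\sigma$ such that*

$$\|\hat y\|_\infty+\|\nabla\hat y\|\le C\kappa,\qquad\|\hat y-y\|\le C\kappa\eta,\tag{11}$$

$$|B(\hat y,w)-(f,w)-(\xi,w_1)_\Omega|\le C\kappa h\|\nabla w\|\qquad\forall w\in\mathcal Y_\sigma.\tag{12}$$

*For the problem $-\partial_ty+A^*y=f$, $y(T)=0$, the same holds with $\xi=0$ and $B(w,\hat y)$ in place of $B(\hat y,w)$.*

*Proof.* Let $y^\tau$ equal $y^m$ on $I_m$, where $y^0=\xi$ and

$$y^m-y^{m-1}+\tau_mAy^m=\int_{I_m}f\,dt.\tag{13}$$

We derive three estimates for $y^\tau$ and then project it in space.

Testing (13) with $y^m$ and summing bounds $\|\nabla y^\tau\|$ by $C(\|f\|+\|\xi\|_\Omega)$. Testing with $A_sy^m$ gives

$$\|A_sy^\tau\|^2\le\tfrac12b(\xi,\xi)+(\|f\|+C\|\nabla y^\tau\|)\|A_sy^\tau\|.$$

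By (3),

$$\|y^\tau\|_{L^2(0,T;H^2(\Omega))}\le C(\|f\|+\|\xi\|_{H_0^1(\Omega)}).\tag{14}$$

Next put $W^m=\int_0^{t_m}(y^\tau-y)\,dt$, and $\omega(t)=y(t_m)-y(t)$ on $I_m$. Summing (13) and subtracting the integrated equation for $y$ gives $y^m-y(t_m)+AW^m=0$. Equivalently,

$$y^\tau-y=\omega-AW^m\quad\text{on }I_m.$$

Integration over $I_m$ shows that $(W^m)$ solves (13) with source $\omega$ and initial value zero. Applying (14) to it, we get

$$\|y^\tau-y\|\le C\|\omega\|\le C\tau\|\partial_ty\|\le C\kappa\tau.\tag{15}$$

For the pointwise bound, let $\alpha=n/(2q)<1$ and

$$E_{l,m}=\prod_{i=l}^m(I+\tau_iA)^{-1}=\int_{(0,\infty)^{m-l+1}}e^{-\sum s_i}\,e^{-(\sum\tau_is_i)A}\,ds.$$

With $L=t_m-t_{l-1}$, convexity gives $(\sum\tau_is_i)^{-\alpha}\le L^{-\alpha}\sum(\tau_i/L)s_i^{-\alpha}$. Since $\int_0^\infty s^{-\alpha}e^{-s}ds<\infty$, (4) yields $\|E_{l,m}\|_{L^q\to L^\infty}\le CL^{-\alpha}$. Likewise $\|E_{l,m}\|_{L^\infty\to L^\infty}\le C$. From $y^m=E_{1,m}\xi+\sum_{l\le m}E_{l,m}\int_{I_l}f\,dt$ we obtain

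$$\|y^m\|_\infty\le C\|\xi\|_\infty+C\int_0^{t_m}(t_m-t)^{-\alpha}\|f(t)\|_{L^q(\Omega)}\,dt\le C\kappa,\tag{16}$$

by Hölder's inequality and $\alpha<1-1/p$.

Now take $\hat y=P_hy^\tau$. Estimate (11) follows from (8) and (14)–(16). On $Q\setminus Q_h$ we use $\|y^\tau\|_{L^2(Q\setminus Q_h)}\le Ch\|y^\tau\|_\infty$. By (13), the expression in (12) equals $\int_0^Tb(\hat y-y^\tau,w)\,dt$, so (8) and (14) give (12). The backward statement follows by summation by parts and time reversal. □

For the control, let $\Pi$ be the orthogonal projection in $L^2(Q)$ that averages over each cell $K\times I_m$ and leaves the values outside $Q_h$ unchanged. Set $\hat u=\Pi\bar u\in\mathcal U_\sigma$.

**Lemma 4.2.** *We have $\|\hat u-\bar u\|\le C\eta$ and $G(\hat u)\le C\eta^2$.*

*Proof.* Averaging in time does not increase $\|\cdot\|_T$, and $\|\int_K\bar u\,dx\|_T\le\int_K\|\bar u\|_T\,dx$. Hence $j(\hat u)\le j(\bar u)$. Since $\hat u-\bar u$ is orthogonal to the range of $\Pi$, (7) and the definition of $G$ give

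$$0\le G(\hat u)\le(\bar\varphi-\Pi\bar\varphi,\hat u-\bar u)-\nu\|\hat u-\bar u\|^2.$$

The cells are convex and have diameter at most $\eta$, so Poincaré's inequality gives $\|\bar\varphi-\Pi\bar\varphi\|\le C\eta\|\bar\varphi\|_{H^1(Q)}$. Both claims follow. □

### 4.2. Expansion of the discrete objective functional.

From now on, $\hat y$ is the approximation of $\bar y$ given by Lemma 4.1 with $f=\bar u-a(\bar y)$ and $\xi=y_0$. Similarly, $\hat\psi_g$ approximates $\psi_g$, with $f=g-a'(\bar y)\psi_g$. In this case $\kappa\le C\|g\|_{p,q}$ by (5). We write $\hat\varphi=\hat\psi_{\bar y-y_d}$.

To each $u\in\mathcal U_\sigma$ we associate

$$\rho=\|u-\bar u\|+\eta,\qquad z=y_\sigma(u)-\hat y,\qquad R=a(\hat y+z)-a(\hat y)-a'(\hat y)z.$$

**Lemma 4.3.** *For all $u\in\mathcal U_\sigma$ and $M>0$, with $C$ independent of $M$,*

$$\|z\|\le C\rho,\qquad\int_Q|R|\le C\rho^2,\qquad\int_{\{|z|>M\}}|R|\le\frac{C\rho^2}M,\tag{17}$$

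$$\|z-z_{u-\bar u}\|^2\le C(\eta\rho+\rho^3).\tag{18}$$

*Moreover, there is a number $c_\sigma$, independent of $u$, such that*

$$J_\sigma(u)=c_\sigma+G(u)+\tfrac\nu2\|u-\bar u\|^2+\tfrac12\|z\|^2-(R,\hat\varphi)+O(\eta\rho).\tag{19}$$

*Proof. Step I. Energy.* Let $d=a(\hat y+z)-a(\hat y)$, so that $dz\ge0$ pointwise. By (10),

$$B(z,w)+(d,w)=(u-\bar u,w)+r_\sigma(w)\qquad\forall w\in\mathcal Y_\sigma,\tag{20}$$

where

$$r_\sigma(w)=(\bar u-a(\hat y),w)+(y_0,w_1)_\Omega-B(\hat y,w)$$

does not depend on $u$. By (11), $\hat y$ is uniformly bounded and $\|a(\hat y)-a(\bar y)\|\le C\eta$. Thus (12) gives $|r_\sigma(w)|\le C\eta\|\nabla w\|$, and the right side of (20) is at most $C\rho\|\nabla w\|$. Taking $w=z\chi_{(0,t_m)}$ and using (9), we find

$$\|z\|_{\infty,2}^2+\|\nabla z\|^2+(d,z)\le C\rho^2.\tag{21}$$

Where $|z|>M$, monotonicity gives

$$|R|\le|d|+C|z|\le\frac{dz+Cz^2}{M}.$$

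Where $|z|\le1$, Taylor's formula gives $|R|\le Cz^2$. These inequalities and (21) prove (17).

*Step II. Duality.* Let $(p,q)$ be admissible and $\|g\|_{p,q}<\infty$. By (5) and (11),

$$\|\psi_g-\hat\psi_g\|+\|a'(\bar y)\psi_g-a'(\hat y)\hat\psi_g\|\le C\eta\|g\|_{p,q}.$$

We apply the backward form of (12) with $w=z$, and then (20) with $w=\hat\psi_g$. In view of (21), this gives

$$\begin{aligned}(g,z)&=B(z,\hat\psi_g)+(a'(\hat y)z,\hat\psi_g)+O(\eta\rho\|g\|_{p,q})\\&=(u-\bar u,\psi_g)+r_\sigma(\hat\psi_g)-(R,\hat\psi_g)+O(\eta\rho\|g\|_{p,q}).\end{aligned}\tag{22}$$

First take $g=z-z_{u-\bar u}$ and $(p,q)=(\infty,2)$. Then $\|g\|_{\infty,2}\le C\rho$ and $(u-\bar u,\psi_g)=(g,z_{u-\bar u})$. Hence (22), (11) and (17) yield

$$\|g\|^2\le C\eta\|\nabla\hat\psi_g\|+C\rho^2\|\hat\psi_g\|_\infty+C\eta\rho^2\le C(\eta\rho+\rho^3),$$

because $\eta\le\rho$. This is (18).

Now take $g=\bar y-y_d$ and $(p,q)=(\hat p,\hat q)$. Since $\|\hat y-\bar y\|\le C\eta$, (22) becomes

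$$(\hat y-y_d,z)=(\bar\varphi,u-\bar u)+r_\sigma(\hat\varphi)-(R,\hat\varphi)+O(\eta\rho).$$

Expand the two squares in $J_\sigma(u)$ about $\hat y$ and $\bar u$, and insert this identity. The result is (19), with

$$c_\sigma=\tfrac12\|\hat y-y_d\|^2+\tfrac\nu2\|\bar u\|^2+\mu j(\bar u)+r_\sigma(\hat\varphi).\qquad\square$$

### 4.3. Convergence and error estimates.

**Theorem 4.4.** *Let Assumptions 1 and 2 and the mesh conditions of this section hold. Let $\bar u$ be a local solution of* (P) *satisfying* (6). *There are $\varepsilon,C>0$, independent of $\sigma$, such that every $u\in\mathcal U_\sigma$ with*

$$\|u-\bar u\|\le\varepsilon\qquad\text{and}\qquad J_\sigma(u)\le J_\sigma(\hat u)$$

*satisfies*

$$\|u-\bar u\|+\|y_\sigma(u)-\bar y\|\le C(\tau+h).\tag{23}$$

*Proof.* By (11) and (17), it suffices to estimate the control. Lemmas 4.2 and 4.3 give $J_\sigma(\hat u)\le c_\sigma+C\eta^2$. Therefore $J_\sigma(u)\le J_\sigma(\hat u)$ implies

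$$G(u)+\tfrac\nu2\|u-\bar u\|^2+\tfrac12\|z\|^2-(R,\hat\varphi)\le C\eta\rho.\tag{24}$$

If the assertion fails, there are $\sigma_k$ and $u_k\in\mathcal U_{\sigma_k}$ satisfying (24) and

$$k\eta_k<\|u_k-\bar u\|\le1/k.$$

We attach the index $k$ to all associated quantities. Then $\rho_k\to0$ and $\eta_k/\rho_k\to0$, and $v_k=(u_k-\bar u)/\rho_k$ satisfies $\|v_k\|\to1$. Along a subsequence, $v_k\rightharpoonup v$ with $\|v\|\le1$, and

$$\hat y_k\to\bar y,\qquad\hat\varphi_k\to\bar\varphi,\qquad z_k\to0\qquad\text{a.e. in }Q.$$

By (18) and the compactness of $v\mapsto z_v$, we have $z_k/\rho_k\to z_v$ strongly in $L^2(Q)$.

For fixed $M>0$, Taylor's formula and (17) give

$$\left|\frac{(R_k,\hat\varphi_k)}{\rho_k^2}-\int_Q\theta_k\Big(\frac{z_k}{\rho_k}\Big)^2\right|\le\frac CM,\qquad\theta_k=\chi_{\{|z_k|\le M\}}\,\hat\varphi_k\int_0^1(1-s)\,a''(\hat y_k+sz_k)\,ds.$$

The functions $\theta_k$ are uniformly bounded and tend to $\frac12\bar\varphi a''(\bar y)$ almost everywhere, while $(z_k/\rho_k)^2\to z_v^2$ in $L^1(Q)$. Letting first $k\to\infty$ and then $M\to\infty$, we obtain

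$$\frac{(R_k,\hat\varphi_k)}{\rho_k^2}\longrightarrow\frac12\int_Q\bar\varphi a''(\bar y)z_v^2\,dx\,dt.$$

Finally, (24) and (17) give $G(u_k)\le C\rho_k^2$, so Lemma 3.1 applies and $v\in C_{\bar u}$. Dividing (24) by $\rho_k^2/2$ and taking the lower limit yields

$$J''(\bar u;v^2)+\nu(1-\|v\|^2)\le0.$$

For $v\ne0$ this contradicts (6), and for $v=0$ it contradicts $\nu>0$. □

The discrete local solutions in [5, Lemma 5.5 and Theorem 5.7] are a convergent family of solutions of

$$(\mathrm P_\sigma^{\varepsilon_0})\qquad\min\{J_\sigma(u):u\in\mathcal U_\sigma,\ \|u-\bar u\|\le\varepsilon_0\},$$

for a suitable radius $\varepsilon_0$. The next result constructs such a family and gives the estimate for all of them.

**Corollary 4.5.** *Under the hypotheses of Theorem 4.4, the following statements hold.*

1. *Let $0<\varepsilon_0\le\varepsilon$. For all sufficiently small $h$ and $\tau$, problem $(\mathrm P_\sigma^{\varepsilon_0})$ has a solution. Each solution $\bar u_\sigma$ satisfies* (23) *and is a local solution of $(\mathrm P_\sigma)$. Moreover, $J_\sigma(\bar u_\sigma)\to J(\bar u)$ as $\sigma\to(0,0)$.*

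2. *Let $\varepsilon_0,h_0,\tau_0>0$ be arbitrary. Suppose that $\bar u_\sigma$ solves $(\mathrm P_\sigma^{\varepsilon_0})$ for $h<h_0$ and $\tau<\tau_0$, and that $\bar u_\sigma\to\bar u$ in $L^2(Q)$ as $\sigma\to(0,0)$. Then there is $C$ such that*

$$\|\bar u_\sigma-\bar u\|_{L^2(Q)}\le C(\tau+h)\qquad\forall h<h_0,\ \tau<\tau_0.$$

*In particular,* (2) *holds in both cases.*

*Proof.* By Lemma 4.2, $\hat u$ is feasible for $(\mathrm P_\sigma^{\varepsilon_0})$ when $\eta$ is small. The feasible set is then nonempty and compact, so solutions exist, and they satisfy $J_\sigma(\bar u_\sigma)\le J_\sigma(\hat u)$.

In the first case Theorem 4.4 gives (23). Once $C\eta<\varepsilon_0$, the ball constraint is inactive, so $\bar u_\sigma$ is a local solution of $(\mathrm P_\sigma)$. Convergence of the objective values follows from (23).

In the second case there is $\eta_0>0$ such that Theorem 4.4 applies whenever $\eta<\eta_0$. For $\eta\ge\eta_0$, we have $\|\bar u_\sigma-\bar u\|\le\varepsilon_0\le(\varepsilon_0/\eta_0)\eta$.

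Estimate (2) follows from $(\tau+h)^2\le2\max\{T,1\}(\tau+h^2)$. □
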